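\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pl}{\P_{loss}}
\DeclareMathOperator{\dens}{dens}

\title{An Exact Stability Criterion for the G/GI/$c$/$K$ Retrial Queue\\
with Constant Retrial Rate and Stationary Ergodic Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a queue with $c$ servers and $K$ places whose blocked jobs wait in an
orbit. The orbit retries after exponential times with a constant rate $\mu_0$.
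Service times are i.i.d., have a finite mean and are independent of the input.
Avrachenkov and Morozov gave a sufficient stability condition for this system,
assuming that the input is a renewal process and that an interarrival time can
exceed a service time. We prove that their condition is necessary and
sufficient for every stationary ergodic input of finite positive rate
$\lambda$, whether or not the system can ever become empty. Under the
condition, the trajectories from all initial states merge with a unique
stationary regime in finite time. Under the opposite strict inequality the orbit
grows linearly, at a rate that we identify. In the case of equality the orbit
tends to infinity in probability, except possibly when all service times equal
$c/\lambda$. No mixing assumption and no moment beyond the first is used.
Explicit conditions are derived for several models.

\medskip\noindent
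\textbf{Key words:} retrial queue, constant retrial rate, stationary ergodic
input, stability criterion, coupling.
\end{abstract}

\section{Introduction}

The subject of this paper is a retrial system made of two queues. The primary
queue has $c$ identical servers and a finite number $K\ge c$ of places in total.
It serves jobs in the order in which it admits them. A job that arrives when all
$K$ places are taken is sent to an orbit of unlimited capacity. As long as the
orbit is nonempty, it tries to move one job into the primary queue after
independent exponential times with rate $\mu_0>0$, whatever its size.

Jobs arrive at the instants $0=t_1\le t_2\le\cdots$. We assume only that the
interarrival times $\tau_n=t_{n+1}-t_n$ form a \emph{stationary ergodic}
sequence, with generic element $\tau$ and $\E\tau=1/\lambda\in(0,\infty)$. Batch
arrivals are allowed. The service times are positive and i.i.d., with generic
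element $S$ and $\E S=1/\mu<\infty$. Arrivals, service times and retrial times
are mutually independent. These assumptions are in force throughout.

Fayolle \cite{F86} introduced the constant retrial rate and found the stability
condition for the M/G/1/1 primary queue. The M/M/$c$/$c$ and M/M/1/$K$ cases were
solved in \cite{AGN01} and \cite{AY08}. Lillo \cite{L96} treated a single
exponential server with renewal input. Our starting point is the theorem of
Avrachenkov and Morozov \cite{AM}. Let $\Pl$ be the loss probability of the
primary queue when it is fed by the original input together with an independent
Poisson stream of rate $\mu_0$. Their theorem states that, if the input is a
renewal process and
\begin{equation}\label{empty}
\P(\tau>S)>0,
\end{equation}
then the inequality
\begin{equation}\label{cond}
(\lambda+\mu_0)\Pl<\mu_0
\end{equation}
is sufficient for positive recurrence.

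For systems with several classes, sufficient conditions were later given in
\cite{AMS16}. For Poisson inputs, necessary conditions appear in \cite{AMNS14}
and a criterion for two classes and one server in \cite{AMN21}. The closest later
work is that of Afanaseva \cite{A18}. She obtained necessary and sufficient
conditions for multiserver retrial systems with regenerative input and general
service times, including systems with constant retrial rate, by synchronizing the
input with an auxiliary service process. Thus necessity as such is not new for
regenerative models. All these results rely on a Markov or regenerative structure
of the input. Stationary ergodic driving sequences have been used for
single-server retrial queues, see Altman and Borovkov \cite{AB97} and Kernane
\cite{K08}.

We show that (\ref{cond}) is the exact stability condition for every stationary
ergodic input and for all $c$ and $K$, and that (\ref{empty}) is not needed. The
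second point matters even for renewal input, since a stable system with several
servers may never become empty. Under (\ref{cond}) we obtain coupling with a
unique stationary regime, and hence convergence in total variation. We also prove
that the system is unstable when (\ref{cond}) turns into an equality, with no
assumption on variances or on mixing. To our knowledge, no criterion was
available for this model at this level of generality.

The proof uses several classical ideas. The auxiliary loss system comes from
\cite{AM}. Sample-path comparisons of finite-capacity queues, with service times
assigned in the order of service, go back to Sonderman \cite{S79} and Whitt
\cite{W81}. The stationary regime is built by the method of Loynes \cite{L62},
and coupling is obtained from renovating events in the sense of Borovkov
\cite{B84}. Comparing the input rate with the throughput of a saturated system is
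the idea of the saturation rule of Baccelli and Foss \cite{BF95}. That rule does
not apply directly, because our system is not monotone in the arrival instants: a
job may leave earlier if it arrives later and so avoids the orbit. We restore
monotonicity by keeping the instants of all attempts fixed and varying only the
times from which jobs may use them. The boundary case is handled by removing these
time constraints one block at a time and estimating the gain in throughput.

Section~2 contains the main theorem and its proof. Section~3 treats renewal input
and gives explicit conditions for some particular models. Section~4 concludes.

\section{Stability analysis}

Let $\Pi$ be a Poisson process of rate $\mu_0$, independent of the arrivals and
the service times. By the memoryless property, we may assume that the orbit
retries at those points of $\Pi$ at which it is nonempty. We extend $\{\tau_n\}$,
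$\{t_n\}$ and the service times $\{S_n\}$ to all $n\in\Z$, and $\Pi$ to the whole
line. The \emph{input sequence}
\[
\bigl(\tau_n,\ (\Pi-t_n)\cap(0,\tau_n),\ S_n\bigr),\qquad n\in\Z,
\]
is stationary and ergodic, being a factor of the product of an ergodic sequence
and an i.i.d.\ sequence.

Let $\cE$ consist of all arrival instants and all points of $\Pi$. Simultaneous
arrivals count as distinct points, ordered by their indices, and inequalities
between points of $\cE$ refer to this order. A departure precedes any attempt
made at the same instant. Let $e_n(m)$ be the number of points of $\cE$ in
$[t_n,t_{n+m})$. By the ergodic theorem,
\begin{equation}\label{kappa}
e_1(m)/m\to\kappa:=1+\mu_0/\lambda
\quad\text{with probability 1 (w.p.1) and in }L^1 .
\end{equation}

Denote the retrial system by $\Sigma$. Its state consists of the orbit size and
the list of remaining service times of the jobs in the primary queue, in order of
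admission. We write $X(t)$ for the right-continuous state, $N(t)$ for the orbit
size and $U(t)$ for the sum of the listed times. The values seen by arrival $n$
are $X_n$, $N_n$ and $U_n$, and we put $|X_n|=N_n+U_n$. We call $\Sigma$
\emph{stable} if $N_n$ has a proper limit distribution which is the same for all
initial states $X_1$.

We number the jobs \emph{in order of admission} to the primary queue. If $q$ jobs
are initially present in $\Sigma$, the numbering starts at $1-q$, with the jobs
already in the primary queue. Job $i$ receives the service time $S_i$ when it is
admitted. Service times are i.i.d.\ and have no effect before admission, so this
convention does not change the law of the state process. It defines the
trajectories from all initial states on one probability space. A
\emph{stationary regime} is a sequence of states that follows these dynamics and
is jointly stationary with the input sequence.

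Let $\hat\Sigma$ be the loss system with $c$ servers and $K$ places which starts
empty and is offered a job at every point of $\cE$ from $t_1$ on. As in
\cite{AM}, let $\Pl$ be the long-run fraction of the offered jobs that it
rejects. We can now state the main result.

\begin{thm}\label{main}
Let the interarrival times be stationary and ergodic with mean
$1/\lambda\in(0,\infty)$. Let the service times be positive and i.i.d.\ with
finite mean, and let the retrial times be exponential with rate $\mu_0$, the
three sequences being independent. Then $\Pl$ exists w.p.1 and is non-random, and
$\Sigma$ is stable if and only if {\rm(\ref{cond})} holds. More precisely, put
$\varrho=(\lambda+\mu_0)\Pl-\mu_0$.
\begin{itemize}
\item[\rm(i)] If $\varrho<0$, there is a unique stationary regime $\{X_n^*\}$.
W.p.1, for every initial state, $X_n=X_n^*$ for all sufficiently large $n$. In
particular, the law of $X_n$ converges in total variation to the law of $X_1^*$.
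\item[\rm(ii)] If $\varrho>0$, then $N(t)/t\to\varrho$ w.p.1 for every initial
state.
\item[\rm(iii)] If $\varrho=0$ and $\P(S=c/\lambda)<1$, then $N_n\to\infty$ in
probability for every initial state.
\item[\rm(iv)] If $\P(S=c/\lambda)=1$, then $\varrho\ge0$ and $\Sigma$ is not
stable.
\end{itemize}
\end{thm}

The proof rests on six lemmas. Lemma~\ref{min} is a comparison principle.
Lemmas~\ref{work} and~\ref{rate} identify the throughput when the orbit is large.
Lemma~\ref{catch} describes an event on which the system forgets its past.
Lemma~\ref{loynes} constructs the stationary regime, and Lemma~\ref{strict} deals
with the boundary.

\paragraph{Comparison of trajectories.}
Let $a_i$ and $f_i$ be the admission and departure instants of job $i$. Let
$w_i^{(j)}$ be the $j$th largest of the numbers $f_k$, $k<i$, with the value
$-\infty$ if there are fewer than $j$ of them. Suppose that job $i$ may not be
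admitted before a \emph{release time} $r_i$, and is otherwise admitted as early
as possible. Then
\begin{equation}\label{rec}
a_i=\min\{x\in\cE:\ x>a_{i-1},\ x\ge r_i,\ x\ge w_i^{(K)}\},\qquad
f_i=\max(a_i,w_i^{(c)})+S_i ,
\end{equation}
where the condition $x>a_{i-1}$ is omitted for the first job. We call the solution
of (\ref{rec}) the \emph{trajectory}.

The system $\Sigma$ obeys (\ref{rec}) with $r_i=t_i$ for $i\ge1$, and with
$r_i=t_1$ for the jobs $i\le0$ that are not initially in the primary queue.
Indeed, let $i\ge1$ and suppose that exactly the jobs numbered below $i$ have been
admitted before a point $x\in\cE$. Then some job is in the orbit or is arriving at
$x$ if and only if $x\ge t_i$, and in that case an attempt is made at $x$.

We use the following initially empty systems, all governed by (\ref{rec}):
\begin{itemize}
\item $\hat\Sigma$ has the jobs $i\ge1$, with $r_i=t_1$;
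\item $\Sigma^{[k]}$, $k\in\Z$, has the jobs $i\ge k$, with $r_i=t_i$; it is the
retrial system started empty at arrival~$k$;
\item $\Sigma_R$, $R=0,1,2,\dots$, has the jobs $i\ge1$, with $r_i=\max(t_i,R)$;
thus $\Sigma_0=\Sigma^{[1]}$.
\end{itemize}
A \emph{schedule} is a finite or infinite sequence $(\bar a_i,\bar f_i)$ such that
\begin{equation}\label{sched}
\bar a_i\in\cE,\quad \bar a_i>\bar a_{i-1},\quad \bar a_i\ge r_i,\quad
\bar a_i\ge\bar w_i^{(K)},\quad
\bar f_i\ge\max(\bar a_i,\bar w_i^{(c)})+S_i ,
\end{equation}
where $\bar w$ is computed from $\bar f$. Jobs that are initially in the primary
queue keep their actual instants.

\begin{lem}\label{min}
The trajectory is the smallest schedule: $a_i\le\bar a_i$ and $f_i\le\bar f_i$ for
every schedule and every job $i$ in it.
\end{lem}

\begin{proof}
Suppose that the inequalities hold for all jobs before $i$. Then
$w_i^{(j)}\le\bar w_i^{(j)}$ for all $j$, so $\bar a_i$ belongs to the set in
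(\ref{rec}). Hence $a_i\le\bar a_i$, and then $f_i\le\bar f_i$.
\end{proof}

A schedule remains a schedule if release times are lowered or if its first few
jobs are deleted. Two schedules for consecutive sets of jobs can be concatenated
if no admission of the second is earlier than a departure of the first.

Consider $\Sigma$ with any initial state, and take an integer $R$ larger than the
departure instants of all jobs $i\le0$. Deleting these jobs gives a schedule for
$\Sigma_0$. Concatenating their trajectory with that of $\Sigma_R$ gives a
schedule for $\Sigma$. Therefore
\begin{equation}\label{sandwich}
a_i(\Sigma_0)\le a_i(\Sigma)\le a_i(\Sigma_R),\qquad
f_i(\Sigma_0)\le f_i(\Sigma)\le f_i(\Sigma_R),\qquad i\ge1 .
\end{equation}

\paragraph{The saturated throughput.}
In $\Sigma_R$ or $\hat\Sigma$, let $D_n$ be the number of admissions before $t_n$.
In $\Sigma_R$ we have $N_n=n-1-D_n$. In $\hat\Sigma$ we put $N_n=\infty$ and
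$R=0$. Let
\[
\cG_n=\sigma(\cE,D_n,S_1,\dots,S_{D_n}),
\]
where conditioning on $\cE$ means conditioning on both $\{t_k\}$ and $\Pi$. The
event $\{D_n=j\}$ depends only on $\cE$ and $S_1,\dots,S_j$. Consequently,
\begin{equation}\label{fresh}
S_{D_n+1},S_{D_n+2},\dots\ \text{ are i.i.d.\ copies of $S$, independent of }\cG_n .
\end{equation}
The same holds with $t_n$ replaced by any instant determined by $\cE$.

For $x\le y$, let $g(x,y)$ be the conditional mean, given $\cE$, of the number of
admissions in $[x,y)$ to a loss system that starts empty at $x$. In such a system
all release times equal $x$. For $x\le x'\le y$,
\begin{equation}\label{sub}
0\le g(x,y)-g(x',y)\le g(x,x')\le|\cE\cap[x,x')| .
\end{equation}
The first inequality follows from Lemma~\ref{min}. For the second, note that the
jobs admitted from $x'$ on form a schedule with release times $x'$, and apply
Lemma~\ref{min} and (\ref{fresh}). It follows that $\E g(t_1,t_{m+1})$ is
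subadditive in $m$, and we can define
\begin{equation}\label{gamma}
\gamma=\lim_{m\to\infty}\frac{\E g(t_1,t_{m+1})}{m}
=\inf_{m\ge1}\frac{\E g(t_1,t_{m+1})}{m}.
\end{equation}

For a set $M$ of positive integers, write
$\dens M=\limsup_{H\to\infty}|M\cap[1,H]|/H$ for its upper density. The indicator
of an event is denoted by $I$.

\begin{lem}\label{work}
There are constants $\varepsilon(L)$, tending to $0$ as $L\to\infty$, such that
$\dens\{n:U_n>L\}\le\varepsilon(L)$ w.p.1 in each $\Sigma_R$ and in $\hat\Sigma$.
\end{lem}

\begin{proof}
Call job $i$ long if $S_i>\ell$. When $U(t)>K\ell$, the primary queue contains a
long job. The first of them is either in service, or waits behind fewer than $K$
jobs none of which is long. A long job $i$ spends time $S_i$ in the first
situation and at most $K\ell\le KS_i$ in the second. Hence
\[
\int_0^tI(U(u)>K\ell)\,du\le(K+1)\sum_{i=1}^{|\cE\cap[0,t]|}S_iI(S_i>\ell).
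\]
If $U_n>K\ell+c$, then $U>K\ell$ throughout $[t_n,t_n+1)$. Among these intervals,
the ones with $t_{n+k}-t_n\ge1$ cover each instant at most $k$ times. The ergodic
theorem now gives
\[
\dens\{n:U_n>K\ell+c\}\le\P(t_{k+1}<1)+k(K+1)\kappa\,\E[S;S>\ell].
\]
The right-hand side is made small by choosing first $k$ and then $\ell$ large.
\end{proof}

\begin{lem}\label{rate}
In each $\Sigma_R$ and in $\hat\Sigma$, $\limsup D_n/n\le\gamma$ w.p.1. Moreover,
$D_n/n\to\gamma$ almost surely on the event that $\dens\{n:N_n\le L\}=0$ for
every $L$.
\end{lem}

\begin{proof}
Fix $m$ and write $Y_n=D_{n+m}-D_n$, $e_n=e_n(m)$ and $g_n=g(t_n,t_{n+m})$. The
variable $Y_n$ is $\cG_{n+m}$-measurable and $0\le Y_n\le e_n$. For each $b$, the
variables $(Y_n-\E[Y_n|\cG_n])I(e_n\le b)$ are bounded martingale differences
along each residue class modulo $m$. Their averages therefore tend to $0$ w.p.1.
The omitted terms are bounded in absolute value by $e_nI(e_n>b)$, whose averages
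tend to $\E[e_1;e_1>b]$. Also $\sum_{n\le H}Y_n=mD_H+o(H)$ w.p.1, because
$e_H=o(H)$. Letting $b\to\infty$, we obtain
\begin{equation}\label{mart}
\frac{D_H}{H}-\frac1{mH}\sum_{n=1}^H\E[Y_n|\cG_n]\to0\quad\text{w.p.1}.
\end{equation}

The jobs admitted from $t_n$ on form a schedule with release times $t_n$. By
Lemma~\ref{min} and (\ref{fresh}), $\E[Y_n|\cG_n]\le g_n$. Hence
$\limsup D_H/H\le\E g_1/m$ for every $m$, which proves the first claim.

Next, suppose that $t_n\ge R$, $U_n\le L$ and $N_n\ge e_n$. The jobs in the primary
queue leave by time $t_n+L$, and the next $e_n$ jobs have already been released.
We may therefore schedule these jobs as in a loss system started empty at $t_n+L$.
Let $e_n'$ be the number of points of $\cE$ in $[t_n,t_{n+m})$ that are earlier
than $t_n+L$. By Lemma~\ref{min}, (\ref{fresh}) and (\ref{sub}),
$\E[Y_n|\cG_n]\ge g_n-e_n'$. (If $t_n+L>t_{n+m}$ this is trivial, since then
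$e_n'=e_n\ge g_n$.) Thus, whenever $t_n\ge R$,
\[
\E[Y_n|\cG_n]\ge g_n-e_n'-e_nI(e_n>2\kappa m)
-2\kappa m\bigl(I(U_n>L)+I(N_n\le2\kappa m)\bigr).
\]
On the event in the statement, (\ref{gamma}), (\ref{mart}) and Lemma~\ref{work}
give
\[
\liminf_{H\to\infty}\frac{D_H}{H}\ge
\gamma-\frac{\E e_1'}{m}-\frac{\E[e_1;e_1>2\kappa m]}{m}-2\kappa\varepsilon(L).
\]
Let $m\to\infty$. Both fractions on the right tend to $0$ by (\ref{kappa}); for the
first one, note that $e_1'\le e_1$ and that $e_1'$ stays bounded w.p.1. Finally,
let $L\to\infty$.
\end{proof}

In particular, $D_n/n\to\gamma$ w.p.1 in $\hat\Sigma$. Therefore $\Pl$ exists, and
\begin{equation}\label{ploss}
\Pl=1-\gamma/\kappa,\qquad \varrho=\lambda(1-\gamma).
\end{equation}
So (\ref{cond}) means that $\gamma>1$. All but at most $K$ of the jobs admitted
before $t_n$ have left by $t_n$, whence
$\sum_{i\le D_n}S_i-K\max_{i\le D_n}S_i\le ct_n$. Dividing by $n$ and using the
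strong law, we find that
\begin{equation}\label{cap}
\gamma\,\E S\le c/\lambda .
\end{equation}

\paragraph{Forgetting the past.}
Fix $s,h>0$ such that
\begin{equation}\label{sh}
\P(S\le s)>0,\qquad \delta:=h-s/c>0 .
\end{equation}
For positive integers $L$ and $m$, put $J=2L+m$ and $T(L,m)=L+(J+1)h+s$. In the
system $\Sigma_R$, define the events
\begin{align*}
A_n={}&\{t_n\ge R,\ |X_n|\le L,\ t_{n+m}-t_n\ge T(L,m)\},\\
B_n={}&\{S_{D_n+1}\le S_{D_n+2}\le\dots\le S_{n+m+L-1}\le s\}\\
&\cap\{\Pi\text{ has a point in }(t_n+L+jh,\ t_n+L+jh+\delta)
\text{ for each }j=1,\dots,J\}.
\end{align*}
Let $\cH_n$ be generated by the whole arrival sequence, by $\Pi$ outside
$(t_n,t_{n+m})$, and by $D_n,S_1,\dots,S_{D_n}$. Then $A_n\in\cH_n$. On $A_n$, the
event $B_n$ involves $N_n+m+L\le J$ unused service times and $J$ disjoint
subintervals of $(t_n,t_{n+m})$. By (\ref{fresh}) and exchangeability,
\begin{equation}\label{p}
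\P(B_n|\cH_n)\ge p:=\frac{\P(S\le s)^J\,(1-e^{-\mu_0\delta})^J}{J!}>0
\qquad\text{on }A_n .
\end{equation}

\begin{lem}\label{catch}
The following statements hold on $A_n\cap B_n$.
\begin{itemize}
\item[\rm(a)] If the jobs $D_n<i<n+m+L$ are all given the release time $t_n$, then
the trajectory of the jobs $i\le D_n$ extends to a schedule in which every job
$i<n+m+L$ leaves before $t_{n+m}$.
\item[\rm(b)] The systems $\Sigma_R$ and $\Sigma^{[n]}$ are in the same state at
arrival $n+m$. So is $\Sigma$, for every initial state whose jobs $i\le0$ leave
before time $R$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The jobs $i\le D_n$ leave by time $t_n+L$. For $i=D_n+j$, let $\bar a_i$ be the
first point of $\Pi$ in the $j$th interval in the definition of $B_n$, and put
$\bar f_i=\bar a_i+s$. Consecutive points $\bar a_i$ are more than $h-\delta=s/c$
apart. Hence $\bar f_{i-c}\le\bar a_i$, and (\ref{sched}) holds. Moreover,
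$\bar f_i<t_n+T(L,m)\le t_{n+m}$.

(b) Let $(a_i',f_i')$ be the trajectory of $\Sigma^{[n]}$, and put
$a_i'=f_i'=-\infty$ for $i<n$. In $\Sigma^{[n]}$ the instants at which services
begin are nondecreasing in $i$. On $B_n$ so are the service times with
$n\le i<n+m$. Hence $f_i'$ is nondecreasing in the range $D_n<i<n+m$, and so is
$\bar f_i$.

For nondecreasing departure instants we have $w_i^{(j)}=f_{i-j}$. The last two
conditions in (\ref{sched}) then take the form
\[
a_i\ge f_{i-K},\qquad f_i\ge\max(a_i,f_{i-c})+S_i ,
\]
with terms outside the range read as $-\infty$. These inequalities are preserved
by coordinatewise maxima. Therefore
$(\max(\bar a_i,a_i'),\max(\bar f_i,f_i'))$, $D_n<i<n+m$, is a schedule. It
respects the release times of $\Sigma_R$, because $\bar a_i>t_n\ge R$ for all $i$
and $a_i'\ge t_i$ for $i\ge n$. We concatenate it with the trajectory of the jobs
$i\le D_n$. By Lemma~\ref{min}, the trajectory of $\Sigma_R$ satisfies
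\begin{equation}\label{squeeze}
a_i'\le a_i\le\max(\bar a_i,a_i'),\qquad f_i'\le f_i\le\max(\bar f_i,f_i'),
\qquad D_n<i<n+m ,
\end{equation}
where the lower bounds follow by deleting the jobs $i<n$.

Since $\bar a_i<\bar f_i<t_{n+m}$, each of the instants $a_i,f_i$ either equals its
primed counterpart, or both are earlier than $t_{n+m}$. This determines the state.
Indeed, at arrival $n+m$ the orbit size is the number of $i<n+m$ with
$a_i\ge t_{n+m}$. The primary queue holds the jobs with $a_i<t_{n+m}<f_i$, and their
remaining service times are $\min(S_i,f_i-t_{n+m})$.

For $\Sigma$, the upper bounds in (\ref{squeeze}) follow from (\ref{sandwich}),
which also shows that the jobs $i\le D_n$ leave by $t_n+L$. The lower bounds again
follow by deletion, so the same argument applies.
\end{proof}

If $\P(S<c/\lambda)>0$, we can satisfy (\ref{sh}) with $h<1/\lambda$. For such a
choice, the ergodic theorem gives
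\begin{equation}\label{slack}
\P\bigl(t_{m+1}<T(L,m)\bigr)\to0\quad\text{as }m\to\infty,\ \text{for every }L .
\end{equation}

\paragraph{The stationary regime.}
By Lemma~\ref{min}, the instants $a_i^{[k]}$ and $f_i^{[k]}$ of the system
$\Sigma^{[k]}$ do not decrease as $k\to-\infty$. The same is then true of its orbit
size $N_n^{[k]}=|\{i:k\le i<n,\ a_i^{[k]}\ge t_n\}|$. Denote the limits by $a_i^*$,
$f_i^*$ and $N_n^*$. The sequence $\{N_n^*\}$ is stationary and ergodic. Since
$|N_{n+1}^{[k]}-N_n^{[k]}|\le e_n(1)$, its terms are either all finite w.p.1 or all
infinite w.p.1. We refer to these cases as $N^*<\infty$ and $N^*=\infty$. By
stationarity,
\begin{equation}\label{incr}
\text{in $\Sigma_0$, the law of $N_n$ increases stochastically to the law of }N_1^* .
\end{equation}

\begin{lem}\label{loynes}
If $N^*=\infty$, then $\gamma\le1$. If $N^*<\infty$, then a stationary regime
exists which is a function of the input sequence.
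\end{lem}

\begin{proof}
Let $N^*=\infty$. In $\Sigma_0$ we have $N_n\ge N_n^{[n-j]}$ for $n>j$. For fixed
$j$, the right-hand side is stationary and ergodic in $n$. Hence, w.p.1,
\[
\dens\{n:N_n\le L\}\le\P(N_1^{[1-j]}\le L)\to0\qquad(j\to\infty).
\]
By Lemma~\ref{rate}, $\gamma=\lim D_n/n\le1$.

Let $N^*<\infty$, and choose $L$ with $\P(N_1^*\le L)>0$. W.p.1, for every $i$ there
is $n>i+K+L$ with $N_n^*\le L$. In every $\Sigma^{[k]}$ with $k\le i$, job $i+K$ is
then admitted before $t_n$. So job $i$ has begun service by $t_n$, and
$a_i^*\le f_i^*\le t_n+S_i<\infty$. As $\cE$ is locally finite, $a_i^{[k]}=a_i^*$ for
all sufficiently negative $k$. The right-hand sides of (\ref{rec}) are continuous
along nondecreasing sequences of their arguments, so the limits solve (\ref{rec})
for all $i\in\Z$. At arrival $n$ they describe $N_n^*$ jobs in the orbit and at most
$K$ jobs in the primary queue. The construction commutes with the shift of the
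input sequence, and so it yields a stationary regime $\{X_n^*\}$.
\end{proof}

\paragraph{The boundary.}
A system with a tight orbit leaves some points of $\Pi$ unused. The next lemma
shows that using them strictly increases the throughput.

\begin{lem}\label{strict}
If $N^*<\infty$ and $\P(S=c/\lambda)<1$, then $\gamma>1$.
\end{lem}

\begin{proof}
We work with $\Sigma_0$. By (\ref{incr}), the sequence $N_n$ is tight. Since
$0\le N_n\le n$, it follows that $D_n/n\to1$ in $L^1$. Lemma~\ref{rate} gives
$\gamma\ge1$, and (\ref{cap}) gives $\E S\le c/\lambda$. Thus $\P(S<c/\lambda)>0$,
and we fix $s$ and $h$ satisfying (\ref{sh}) and (\ref{slack}).

Choose $b\ge1$ with $\E[e_1(1);e_1(1)>b]\le1/4$. By (\ref{incr}), Lemma~\ref{work}
with Fatou's lemma, and (\ref{slack}), we can choose first $L\ge b$ and then $m$ so
that
\begin{equation}\label{often}
\limsup_{H\to\infty}\frac1H\sum_{n=1}^H\P(A_n^c)\le\frac1{4b}.
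\end{equation}

We now interpolate between $\hat\Sigma$ and $\Sigma_0$. Fix a large integer $H$. For
$1\le n\le H$, let the $n$th system have the jobs $i\ge1$ with release times
$r_i=t_{\min(i,n)}$. It coincides with $\Sigma_0$ before $t_n$. Let $Z_n$ be its
number of admissions before $t_H$. By Lemma~\ref{min},
\[
Z_1\ge Z_2\ge\dots\ge Z_H .
\]
The first system is $\hat\Sigma$, and $Z_H=D_H$. Hence
$\E(Z_1-Z_H)/H\to\gamma-1$ as $H\to\infty$.

Let $k=n+m<H$ and $A_n'=A_n\cap\{e_k(1)\le L\}$. Let $V(x)$ be the number of
admissions in $[x,t_H)$ to a loss system that starts empty at $x$ and uses the
service times $S_{k+L},S_{k+L+1},\dots$. Suppose that $A_n'\cap B_n$ occurs. For the
$n$th system, take the schedule of Lemma~\ref{catch}(a) and continue it by the loss
system started at $t_k$. This gives
\[
Z_n\ge k+L-1+V(t_k).
\]
In the $k$th system, job $k$ is not admitted before $t_k$, and $[t_k,t_{k+1})$
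contains at most $L$ points of $\cE$. So job $k+L$ is not admitted before
$t_{k+1}$. Deleting the jobs $i<k+L$ and applying Lemma~\ref{min}, we get
\[
Z_k\le k+L-1+V(t_{k+1}).
\]
Since $Z_n\ge Z_k$ in all cases,
\begin{equation}\label{gain}
Z_n-Z_k\ge\bigl(V(t_k)-V(t_{k+1})\bigr)I(A_n'\cap B_n).
\end{equation}

The event $A_n'\cap B_n$ depends only on $\cE$ and on the $S_i$ with $i<k+L$. Given
these, the conditional mean of $V(t_k)-V(t_{k+1})$ is
\[
\Delta_k:=g(t_k,t_H)-g(t_{k+1},t_H),
\]
and $0\le\Delta_k\le e_k(1)$ by (\ref{sub}). Both $\Delta_k$ and $A_n'$ are
$\cH_n$-measurable. Taking expectations in (\ref{gain}) and using (\ref{p}) and
$L\ge b$, we obtain
\[
\E(Z_n-Z_k)\ge p\,\E[\Delta_k;A_n']
\ge p\bigl(\E\Delta_k-\E[e_k(1);(A_n')^c]\bigr)
\ge p\Bigl(\E\Delta_k-\frac14-b\,\P(A_n^c)\Bigr).
\]
Sum over $n=1,\dots,H-m-1$. The left-hand sides add up to at most
$m\,\E(Z_1-Z_H)$. The terms $\E\Delta_k$ add up to $\E g(t_{m+1},t_H)$, which is at
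least $\gamma(H-m-1)$ by (\ref{gamma}). Divide by $H$, let $H\to\infty$ and use
(\ref{often}). The result is
\[
m(\gamma-1)\ge p\,(\gamma-1/2)\ge p/2>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The existence of $\Pl$ was shown in (\ref{ploss}). The stability criterion follows
from (i)--(iv), which we prove in turn.

(i) Here $\gamma>1$. By (\ref{cap}), $\E S<c/\lambda$, so we can fix $s$ and $h$
satisfying (\ref{sh}) and (\ref{slack}). Fix $R$ and consider $\Sigma_R$. Since
$D_n\le n$, the ratio $D_n/n$ cannot tend to $\gamma$. By Lemma~\ref{rate}, w.p.1
there is $L$ with $\dens\{n:N_n\le L\}>0$. By Lemma~\ref{work}, we have
$\dens\{n:|X_n|\le L\}>0$ for a larger $L$. The set
$\{n:t_{n+m}-t_n<T(L,m)\}$ has density $\P(t_{m+1}<T(L,m))$, which is small for
large $m$ by (\ref{slack}). Thus w.p.1 there is a pair $(L,m)$ for which infinitely
many $A_n$ occur.

Now fix a pair $(L,m)$ and put $C=\bigcup_n(A_n\cap B_n)$. Let $\cF_n\subset\cH_n$ be
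generated by the arrival sequence, by $\Pi$ before $t_n$, and by
$D_n,S_1,\dots,S_{D_n}$. These $\sigma$-fields increase and $A_n\in\cF_n$. Also
$C\in\cF_\infty$, because $D_n\to\infty$. By (\ref{p}), $\P(C|\cF_n)\ge pI(A_n)$. By
L\'evy's zero--one law, $\P(C|\cF_n)\to I(C)$ w.p.1. Hence $C$ occurs almost surely
on the event that infinitely many $A_n$ occur.

There are only countably many triples $(R,L,m)$. So, w.p.1, for every $R$ some event
$A_n\cap B_n$ occurs in $\Sigma_R$. Given two initial states, take $R$ large enough
for both. By Lemma~\ref{catch}(b), the two trajectories are in the same state at
some arrival, and they agree from then on. The exceptional null set does not depend
on the initial states.

By Lemma~\ref{loynes}, a stationary regime $\{X_n^*\}$ exists. Taking $X_1^*$ as one
of the two initial states proves the coupling statement. Convergence in total
variation follows from the coupling inequality. If $\{X_n'\}$ is another stationary
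regime, then $\P(X_1'\ne X_1^*)=\P(X_n'\ne X_n^*)\to0$, which proves uniqueness.

(ii) Here $\gamma<1$. In $\Sigma_R$, the first part of Lemma~\ref{rate} gives
$N_n\to\infty$ w.p.1. The second part then gives $N_n/n\to1-\gamma$. By
(\ref{sandwich}), the same limit holds for every initial state. Between arrivals $n$
and $n+1$ the orbit size differs from $N_n$ by at most $e_n(1)=o(n)$. Hence
$N(t)/t\to\lambda(1-\gamma)=\varrho$.

(iii) Here $\gamma=1$, so $N^*=\infty$ by Lemma~\ref{strict}. The claim follows from
(\ref{incr}) and (\ref{sandwich}).

(iv) By (\ref{cap}), $\gamma\le1$, that is, $\varrho\ge0$. If $N^*=\infty$, then
$\Sigma$ is unstable by (\ref{incr}). Suppose that $N^*<\infty$. The system
$\Sigma^{[k]}$ completes at most $\lambda(t_n-t_k)$ jobs by time $t_n$, so
\begin{equation}\label{W}
W_n:=\sup_{k\le n}\bigl(n-k-\lambda(t_n-t_k)\bigr)\le N_n^*+K<\infty .
\end{equation}
The variables $W_{n+1}-W_n-(1-\lambda\tau_n)$ are nonnegative, stationary and
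ergodic. Their averages tend to $0$ in probability, so they vanish w.p.1. Hence
$n-1-\lambda t_n=W_n-W_1\ge-W_1$. Now start $\Sigma$ with an empty primary queue and
$j$ jobs in the orbit. For all $n$,
\[
N_n\ge j+n-1-\lambda t_n-K\ge j-K-W_1 .
\]
Since $j$ is arbitrary, $N_n$ cannot have a proper limit law common to all initial
states.
\end{proof}

\begin{rem}
By (\ref{gamma}), instability can be certified on a finite horizon. It suffices to
find one $m$ for which the mean number of admissions to $\hat\Sigma$ in
$[t_1,t_{m+1})$ is at most $m$.
\end{rem}

\begin{rem}
The exception in part (iii) cannot be removed, see Section~\ref{det}. In part (iii)
we prove convergence in probability only, and we do not decide whether the process
is null recurrent or transient.
\end{rem}

\section{Application to particular models}

We first recover and extend the conclusions of \cite{AM} for renewal input. We then
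give explicit forms of condition (\ref{cond}).

\subsection{Renewal input}

When the $\tau_n$ are i.i.d., $\{X_n\}$ is a Markov chain.

\begin{cor}\label{ren}
Let the input be a renewal process.
\begin{itemize}
\item[\rm(a)] Under {\rm(\ref{cond})}, the chain $\{X_n\}$ is aperiodic and positive
Harris recurrent. If in addition $\tau$ is non-lattice, then $X(t)$ has a limit
distribution that does not depend on the initial state.
\item[\rm(b)] Under {\rm(\ref{empty})} and {\rm(\ref{cond})}, from every initial
state some arrival finds the system empty w.p.1. The number of arrivals and the time
between two successive such arrivals have finite means.
\item[\rm(c)] If {\rm(\ref{cond})} fails, then $N_n\to\infty$ in probability from
every initial state, unless $\tau$ and $S$ are constants with $S=c\tau$.
\end{itemize}
\end{cor}

Part (b) is the positive recurrence statement of \cite{AM}. Part (a) gives the limit
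distributions of \cite{AM} without assumption (\ref{empty}).

\begin{proof}
(a) Let $\pi$ be the law of $X_1^*$. The sequence $\{X_n^*\}$ is ergodic, so it visits
every set of positive $\pi$-measure infinitely often. By Theorem~\ref{main}(i), so
does the chain from any initial state. Together with convergence in total variation,
this proves the first claim.

For the second claim we use the Markov renewal theorem \cite{Al94}, in the following
form. Let $(X_n,t_n)$ be a Markov random walk with drift $1/\lambda\in(0,\infty)$,
whose driving chain is positive Harris recurrent with invariant law $\pi$. Assume
that there are no $d>0$ and measurable $\psi$ such that
\begin{equation}\label{lattice}
\tau_1\in\psi(X_1)-\psi(X_2)+d\Z\quad\text{w.p.1 when }X_1\sim\pi .
\end{equation}
Let $\phi(x,y)$ be measurable and almost everywhere continuous in $y$, with
\[
\int\sum_{k\in\Z}\sup_{k\le y<k+1}|\phi(x,y)|\,\pi(dx)<\infty .
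\]
Then, for $\pi$-almost every initial state,
$\E\sum_n\phi(X_n,t-t_n)\to\lambda\iint\phi(x,y)\,dy\,\pi(dx)$ as $t\to\infty$.

Suppose that (\ref{lattice}) holds. Run two copies of the chain with the same input,
from independent initial states $X_1,X_1'\sim\pi$. They merge, so summing
(\ref{lattice}) up to the merging time gives $\psi(X_1)-\psi(X_1')\in d\Z$. Thus $\psi$
is $\pi$-a.e.\ constant modulo $d$, and $\tau\in d\Z$ w.p.1. This is excluded when
$\tau$ is non-lattice.

Now let $v$ be a bounded continuous function of the state. For $y\ge0$, let
$\phi(x,y)=\E[v(X(y));\tau_1>y\mid X_1=x]$, and put $\phi(x,y)=0$ for $y<0$. This
function is right-continuous in $y$, hence almost everywhere continuous, and
$|\phi(x,y)|\le\sup|v|\,\P(\tau>y)$. Since $\E v(X(t))=\E\sum_n\phi(X_n,t-t_n)$, the
limit exists for $\pi$-almost every initial state. By coupling it exists, and is the
same, for all initial states. The limit is the integral of $v$ with respect to a
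measure of total mass $\lambda\E\tau=1$.

(b) By (\ref{empty}), there are $s<h<u$ with $\P(S\le s)>0$ and $\P(\tau\ge u)>0$. Then
(\ref{sh}) holds. Choose $L$ with $\pi(|X|\le L)>0$, and $m$ with $mu\ge T(L,m)$. If
$\tau_n,\dots,\tau_{n+m-1}\ge u$ and $B_n$ occurs, then $\Sigma^{[n]}$ is empty at
arrival $n+m$. Apply Lemma~\ref{catch}(b) and (\ref{p}) to $\Sigma_0$, and let
$n\to\infty$. This shows that the empty state has $\pi$-measure at least
$\pi(|X|\le L)\,\P(\tau\ge u)^m\,p>0$. The claims follow from Harris recurrence, Kac's
formula and Wald's identity.

(c) By (\ref{incr}) and (\ref{sandwich}), the claim holds if $N^*=\infty$. If
$N^*<\infty$ and (\ref{cond}) fails, then $S=c/\lambda$ w.p.1 by Lemma~\ref{strict}.
By (\ref{W}), a random walk with increments distributed as $1-\lambda\tau$ then has a
finite supremum. These increments have mean zero, so they must vanish, and
$\tau=1/\lambda$ w.p.1.
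\end{proof}

\subsection{One exponential server: the G/M/1/1 case}

Let $c=K=1$ and let $S$ be exponential. The input is any stationary ergodic
sequence. Put $\alpha=\mu+\mu_0$. In $\hat\Sigma$ the server is busy just after every
arrival. Until the next arrival it behaves as a two-state Markov chain, which is busy
after time $y$ with probability $(\mu_0+\mu e^{-\alpha y})/\alpha$. The numbers of
admissions and departures differ by at most one, so
\[
\gamma=\E\int_0^\tau\mu\,\frac{\mu_0+\mu e^{-\alpha y}}{\alpha}\,dy .
\]
By Theorem~\ref{main}, the system is stable if and only if
\[
\frac{\mu\mu_0}{\lambda(\mu+\mu_0)}
+\frac{\mu^2}{(\mu+\mu_0)^2}\Bigl(1-\E e^{-(\mu+\mu_0)\tau}\Bigr)>1 .
\]
The renewal version of this model was studied in \cite{L96}. The formula shows that
stability depends on the marginal law of $\tau$ alone. It is insensitive to the
dependence between interarrival times.

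\subsection{Erlang model with arbitrary input}

Let
\[
\theta=\mu_0\left(1-\frac{(\mu_0/\mu)^c/c!}{\sum_{j=0}^c(\mu_0/\mu)^j/j!}\right).
\]
By Erlang's formula, this is the throughput of the M/G/$c$/$c$ loss system fed by
$\Pi$ alone. The trajectory of that system is a schedule for $\hat\Sigma$, for any
$K\ge c$. Hence $\lambda\gamma\ge\theta$, and the condition
\begin{equation}\label{erl}
\lambda<\theta
\end{equation}
guarantees stability for \emph{every} stationary ergodic input of rate $\lambda$. As
$\mu_0\to\infty$ we have $\theta\to c\mu$. In view of (\ref{cap}), the system can be
stabilized by a sufficiently large retrial rate if and only if $\lambda<c\mu$.

For $K=c$, the constant in (\ref{erl}) cannot be increased. Let batches of $b$ jobs
arrive every $b/\lambda$ time units, with the position of arrival~1 in its batch
chosen uniformly. This input is stationary and ergodic. At most $c$ jobs of a batch
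are admitted on arrival. Let $d_b$ be the mean number of admissions to the initially
empty M/G/$c$/$c$ system during time $b/\lambda$. By (\ref{sub}),
$\lambda\gamma\le\lambda(c+d_b)/b$, and this bound tends to $\theta$ as $b\to\infty$.
So for every $\lambda>\theta$ some input of rate $\lambda$ makes the system unstable.

\subsection{Deterministic arrivals and service}\label{det}

Let $\tau$ and $S$ be constants. If $S\le c\tau$ and the system starts empty, then
every arrival finds at most $c-1$ jobs, and the orbit stays empty. When $S<c\tau$,
parts (ii) and (iii) of Theorem~\ref{main} therefore rule out $\varrho\ge0$. When
$S\ge c\tau$, (\ref{cap}) gives $\varrho\ge0$. Thus, for every $K\ge c$ and every
$\mu_0>0$, the D/D/$c$/$K$ retrial system is stable if and only if
\[
S<c\tau .
\]
For $\tau<S<c\tau$ the system never becomes empty after the first arrival, and
(\ref{empty}) fails. For $S=c\tau$ the orbit of the initially empty system stays
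empty, so $\varrho=0$ by part (ii). This shows that the exception in part (iii) is
needed.

\section{Conclusion}

For a retrial queue with i.i.d.\ service times of finite mean and exponential
retrials at a constant rate, the inequality $(\lambda+\mu_0)\Pl<\mu_0$ is necessary
and sufficient for stability under any stationary ergodic input independent of the
service and retrial times. Neither the renewal structure nor the possibility of
emptying the system is required. In the stable case all trajectories merge with one
stationary regime. The proof uses the independence of the service times, both to
number jobs by admission and in (\ref{fresh}). It uses exponential retrial times to
fix the attempt instants in advance and in (\ref{p}). Dependent service times and
general retrial times are therefore not covered.

\end{document}
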